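\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\tp}{\widetilde p}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hS}{\widehat S}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Second-Order Shrinkage Gains in Thresholded Regression:\\ A Sharp Factor of Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Fan and Lv (2014) showed that a ridge refit, tuned with knowledge of the true coefficients, lowers the risk of hard-thresholded regression by a second-order term. We determine the largest multiple of this gain that any estimator can guarantee. We assume Gaussian errors of known variance, two-sided bounds on sparse eigenvalues, a minimum signal strength of the order needed for consistent selection, and a polynomial bound on the coefficients. Under either estimation or prediction loss, the optimal multiple is asymptotically a weighted Hardy constant, uniformly in the design and the model size $s$. This constant is at most $(3-2/s)^2$, with equality exactly when the true covariates are orthogonal. It exceeds one once $s$ is larger than a constant determined by the eigenvalue bounds, and we give a spectral lower bound that is sharp as $s\to\infty$. For each fixed $s\ge2$, collinearity can make it arbitrarily small. A closed-form refit, which pushes small coefficients away from zero, asymptotically attains $(3-2/s)^2$ under both losses at once when the true covariates are nearly orthogonal. It attains the same optimal factor for correlated designs when risks are averaged over the signs and the order of the coefficients.
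\end{abstract}

\section{Introduction}

Least squares on the true model is the usual benchmark for variable selection methods. Penalized estimators can match it when the nonzero coefficients are large enough (Fan and Li, 2001; Zhang and Zhang, 2012), and its risk is then optimal to first order (Ndaoud, 2019). It is nevertheless inadmissible in three or more dimensions (Stein, 1956; James and Stein, 1961). Zheng, Fan and Lv (2014) combined these two facts. They followed hard-thresholded regression by a ridge refit and identified the best ridge parameter under the $L_2$-loss and the prediction loss. With $n$ observations, error variance $\sigma^2$ and $s$ nonzero coefficients, the resulting gain in risk is of order $\sigma^4s^2/(n^2\|\beta\|^2)$.

Their result leaves two questions open. The best ridge parameter depends on $\beta$, so can an actual estimator realize this gain? And is ridge regression the right refit? Without restrictions on $\beta$, the answer for an orthogonal design is classical: the James--Stein estimator obtains the constant $(s-2)^2$ in place of $s^2$, and no larger constant is possible for all large $\|\beta\|$. One might therefore expect the ridge gain to be essentially the limit. We show that under the minimum signal condition, which is already assumed for selection, the optimal constant is $(3s-2)^2$. Each selected coefficient counts as three dimensions.

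Shrinkage after selection has since been studied by Gao, Ahmed and Feng (2017), who allow weak signals, and by Mazumder, Radchenko and Dedieu (2023), who consider low signal-to-noise ratios. Ghosh et al.\ (2025) obtain second-order minimax expansions for isotropic Gaussian designs at low and moderate signal levels. Rossell and Telesca (2017) show that nonlocal priors give estimates within $O_p(n^{-1})$ of the oracle estimator. To our knowledge, the best possible gain over the oracle estimator has not been determined, even for orthogonal designs.

Our tools have a longer history. The link between risk improvements and Dirichlet forms is due to Brown (1971), and it underlies the second-order minimax theory of Levit (1980) and Bickel (1981). Shrinkage of a mean in a known cone is treated by Sengupta and Sen (1991) and Tsukuma and Kubokawa (2008). The Hardy constant $(3s-2)^2/4$ of the Laplacian on an orthant is also known; see Su and Yang (2012), and Devyver, Pinchover and Psaradakis (2017) for general cones. In our problem the support and signs are unknown, $s$ may grow, and both the Dirichlet form and its weight depend on the design and the loss.

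We make three contributions. First, we characterize the optimal multiple of the ridge gain for each design satisfying the conditions of Section~\ref{sec:cond}, with an error that does not depend on $s$. Second, we compare designs. Orthogonal designs are the unique maximizers, so nine is a universal ceiling. A lower bound holds for all designs, and examples show that it is asymptotically sharp and that the ridge gain can be unattainable in small models. Third, we give closed-form refits that attain these bounds in the senses stated in Theorem~\ref{thm:explicit}.

Section~\ref{sec:setup} defines the shrinkage gain and Section~\ref{sec:main} establishes its limits. Section~\ref{sec:impl} presents the refits and Section~\ref{sec:ex} the examples. Proofs are in the Appendices.

\section{Thresholded regression and its shrinkage gain}\label{sec:setup}

Consider the model
\[
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
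\]
where $\sigma$ is known and $X$ is a deterministic $n\times p$ matrix with columns of length $n^{1/2}$. Put $\tau=\sigma/\sqrt n$ and $\tp=\max(n,p)$. For a set $T$ of columns, let $G_T=n^{-1}X_T^TX_T$. We write $\|\cdot\|$ for the Euclidean and operator norms. The true support is $S$, with $s=|S|$ and $G=G_S$, and vectors supported on $S$ are identified with elements of $\R^s$.

Given a threshold $\lambda$ and an integer $M$, the thresholded estimator is
\begin{equation}\label{eq:L0}
\hb\in\arg\min_{\|\gamma\|_0<M/2}\left\{n^{-1}\|y-X\gamma\|^2+\lambda^2\|\gamma\|_0\right\},
\end{equation}
with ties broken by a fixed rule. Its support is $\hS$. It remains a global minimizer when the $L_0$-penalty is replaced by the hard-thresholding penalty $\sum_j\{\lambda^2-(\lambda-|\gamma_j|)_+^2\}$. Indeed, the latter objective is affine in each coordinate on $[-\lambda,0]$ and on $[0,\lambda]$, and the two penalties agree at $0$ and outside $(-\lambda,\lambda)$; see also Soubies, Blanc-F\'eraud and Aubert (2015).

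We treat the two losses together, using matrices $W$ and $A=G^{-1}WG^{-1}$:
\[
\begin{array}{llll}
\text{estimation loss:}& L(\tb,\beta)=\|\tb-\beta\|^2, & W=I, & A=G^{-2};\\[2pt]
\text{prediction loss:}& L(\tb,\beta)=n^{-1}\|X(\tb-\beta)\|^2, & W=G, & A=G^{-1}.
\end{array}
\]
The oracle estimator $Z=(X_S^TX_S)^{-1}X_S^Ty$ has distribution $N(\beta,\tau^2G^{-1})$ and risk $\tau^2\tr(WG^{-1})$. The \emph{gain} of an estimator $\tb$ is
\[
\Gamma(\tb,\beta)=\tau^2\tr(WG^{-1})-E_\beta L(\tb,\beta).
\]
We measure it in units of
\begin{equation}\label{eq:Delta}
\Delta(\beta)=\tau^4V(\beta),\qquad V(z)=\frac{(\tr A)^2}{z^TAz}.
\end{equation}
Lemma~\ref{lem:ridge} below shows that $\Delta(\beta)$ is, to leading order, the best gain of the refit of Zheng, Fan and Lv (2014),
\[
\hb_{\rm ridge}(\lambda_1)=(X_{\hS}^TX_{\hS}+\lambda_1I)^{-1}X_{\hS}^Ty .
\]

\section{Limits of the shrinkage effect}\label{sec:main}

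\subsection{Technical conditions}\label{sec:cond}

Fix constants $0<c\le1\le c_3$ and $r\ge3$.

\begin{condition}\label{c:design}
We have $\lmin(G_T)\ge c^2$ whenever $|T|<M$, and $\lmax(G_T)\le c_3^2$ whenever $|T|<M/2$.
\end{condition}

\begin{condition}\label{c:signal}
The threshold is $\lambda=9\tau\sqrt{r\log\tp}$, and $b$ is a number with $2\lambda/c\le b\le\tau\tp^{\,r-2}$. The support satisfies $1\le s<M/2$, and $\beta$ belongs to
\[
\Theta_S=\Big\{\beta:\ \operatorname{supp}(\beta)=S,\ \min_{j\in S}|\beta_j|\ge b,\ \|\beta\|\le\tau\tp^{\,r}\Big\}.
\]
\end{condition}

Condition~\ref{c:design} consists of the robust spark condition and the upper eigenvalue bound of Zheng, Fan and Lv (2014). Condition~\ref{c:signal} covers their minimum signal strength, of order $\tau\sqrt{s\log\tp}$ with a sufficiently large constant, as well as the smaller order $\tau\sqrt{\log\tp}$. The bound on $\|\beta\|$ keeps $\Delta(\beta)$ larger than the cost of selection errors. Their proof achieves this by letting a constant in the threshold depend on $\|\beta\|$.

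Throughout, $C$ and the constants in $O(\cdot)$ depend only on $c$, $c_3$ and $r$. Statements made under Conditions~\ref{c:design}--\ref{c:signal} hold for $\tp\ge C$, for each of the two losses, and for every support with $1\le s<M/2$.

\begin{lemma}\label{lem:ridge}
Under Conditions~\ref{c:design}--\ref{c:signal}, uniformly over $\beta\in\Theta_S$,
\[
\sup_{\lambda_1\ge0}\Gamma\{\hb_{\rm ridge}(\lambda_1),\beta\}=\Delta(\beta)\{1+O(1/\log\tp)\}.
\]
\end{lemma}

The ratio of $\Delta(\beta)$ to the oracle risk is $O(\tau^2/b^2)$. Our results therefore concern the second-order term of the risk, as does the shrinkage effect that motivates them.

\subsection{The optimal gain}

Let $\Omega=\{z\in\R^s:z_j\ne0\text{ for all }j\}$.

\begin{definition}
For a positive definite $s\times s$ matrix $A$ and $V$ as in (\ref{eq:Delta}), set
\[
\cE(u)=4\int\nabla u^TA\nabla u,\qquad \cV(u)=\int Vu^2,\qquad K(A)=\inf_u\frac{\cE(u)}{\cV(u)},
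\]
where $u$ ranges over nonzero Lipschitz functions with compact support in $\Omega$.
\end{definition}

The quotient is unchanged when $u$ is dilated or $A$ is multiplied by a positive number.

\begin{theorem}\label{thm:exact}
Under Conditions~\ref{c:design}--\ref{c:signal}, the following hold.
\begin{itemize}
\item[\rm(a)] {\rm(Impossibility).} For every estimator $\tb$ and every $S$, some $\beta\in\Theta_S$ satisfies
\[
\Gamma(\tb,\beta)\le\{K(A)+C/\log\tp\}\,\Delta(\beta).
\]
\item[\rm(b)] {\rm(Attainment).} For each loss there is an estimator $\tb$, supported on $\hS$ and using neither $S$ nor $s$, such that for all $S$ and all $\beta\in\Theta_S$,
\[
\Gamma(\tb,\beta)\ge\{K(A)-C/\log\tp\}\,\Delta(\beta).
\]
\end{itemize}
\end{theorem}

Thus $K(A)$ is the largest multiple of the ridge gain that can be guaranteed. Part (a) applies even to estimators that are told the true model. To describe how $K(A)$ depends on the design, put
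\[
\theta=\frac{s\lmin(A)}{\tr A}\in(0,1],\qquad \rho=\frac{\lmax(A)}{\tr A}\in[1/s,1].
\]

\begin{theorem}\label{thm:range}
For every $s\ge1$ and every positive definite $s\times s$ matrix $A$,
\[
(1+2\theta-2\rho)_+^2\ \le\ K(A)\ \le\ (3-2/s)^2 .
\]
The upper bound is an equality if and only if $A$ is a multiple of the identity. For either loss, this means $G=I$.
\end{theorem}

For orthogonal true covariates the optimal multiple is $1$ when $s=1$, is $4$ when $s=2$, and tends to $9$ as $s\to\infty$. No pattern of correlation permits more. The lower bound exceeds one whenever $s$ is larger than the condition number of $A$, and hence whenever $s>(c_3/c)^4$. In that case a data-driven estimator beats the ideally tuned ridge refit at every $\beta\in\Theta_S$, once $\tp$ is large.

The ceiling of nine also holds in finite samples and for coefficients of comparable size.

\begin{proposition}\label{prop:nine}
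For every $\eta>0$ there is $\Lambda$, depending only on $\eta$, with the following property. For every design with $G$ invertible, every $b>0$, either loss and every estimator $\tb$, there is a $\beta$ with support $S$ such that
\[
b\le|\beta_j|\le\Lambda b\quad(j\in S)\qquad\text{and}\qquad\Gamma(\tb,\beta)\le(9+\eta)\Delta(\beta).
\]
\end{proposition}

The proof uses a truncation of the density proportional to $\prod_j\beta_j^2\exp(-\beta_j^2/2)$. This is the product moment prior that Johnson and Rossell (2012) proposed for model selection. Here it arises as an asymptotically least favourable prior for estimation.

\section{Implementation}\label{sec:impl}

The estimator in Theorem~\ref{thm:exact}(b) comes from a minimax theorem. We now give explicit refits. They require only linear algebra once $\hb$ is available; we make no claim about the cost of computing (\ref{eq:L0}).

Fix $\alpha\in[1,2]$ and write $\iota(z)=(1/z_1,\dots,1/z_s)^T$. For a positive definite $s\times s$ matrix $Q$, let
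\[
g_Q(z)=\alpha\lmin(Q)\,Q^{-1}\iota(z)-\frac{a_Q\,z}{z^TQz},\qquad
a_Q=\{\tr Q+\alpha s\lmin(Q)-2\lmax(Q)\}_+ .
\]
For $Q=A$ or $Q=I$, define $\tb_Q$ to be zero outside $\hS$ and to equal $\hb+\tau^2G_{\hS}^{-1}g_Q(\hb)$ on $\hS$. In this formula $s$ and $A$ are computed from $\hS$. The choice $Q=I$ does not depend on the loss:
\begin{equation}\label{eq:refit}
\tb_I=\hb+\sigma^2(X_{\hS}^TX_{\hS})^{-1}\left[\alpha\,\iota(\hb)-\{(1+\alpha)|\hS|-2\}\frac{\hb}{\|\hb\|^2}\right].
\end{equation}
The first term in brackets repels coefficients from zero. For $\alpha=2$ the second has the James--Stein constant of dimension $3|\hS|$.

Let $H(\beta)=\sum_{j\in S}\beta_j^{-2}$. Let $\overline\Gamma(\tb,\beta)$ be the average gain over the $2^ss!$ signed permutations of the nonzero entries of $\beta$. The corresponding benchmark is
\[
\overline\Delta(\beta)=\tau^4s\tr A/\|\beta\|^2 .
\]
By (\ref{eq:ridge}) below, this is the leading term of the average gain of the ridge refit with $\lambda_1=s\sigma^2/\|\beta\|^2$. To leading order, that is the best ridge parameter common to all these vectors.

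\begin{theorem}\label{thm:explicit}
Under Conditions~\ref{c:design}--\ref{c:signal}, the following hold for every $\alpha\in[1,2]$.
\begin{itemize}
\item[\rm(a)] {\rm(One loss).} For every $\beta\in\Theta_S$,
\[
\Gamma(\tb_A,\beta)\ge(1+\alpha\theta-2\rho)_+^2\,\Delta(\beta)+\tau^4\Big\{\alpha(2-\alpha)\lmin(A)-\frac{C}{\sqrt{\log\tp}}\Big\}H(\beta).
\]
\item[\rm(b)] {\rm(Both losses).} For every $\beta\in\Theta_S$,
\[
\Big|\,\overline\Gamma(\tb_I,\beta)-\Big(1+\alpha-\frac2s\Big)^2\overline\Delta(\beta)-\alpha(2-\alpha)\,\tau^4\frac{\tr A}{s}H(\beta)\Big|\le\frac{C\tau^4H(\beta)}{\sqrt{\log\tp}} .
\]
The same holds with $\Gamma$ in place of $\overline\Gamma$ if $C\tau^4\|G-I\|H(\beta)$ is added to the right side.
\item[\rm(c)] {\rm(Optimality on average).} For every estimator $\tb$, some $\beta\in\Theta_S$ satisfies
\[
\overline\Gamma(\tb,\beta)\le\{(3-2/s)^2+C/\log\tp\}\,\overline\Delta(\beta).
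\]
\end{itemize}
\end{theorem}

With $\alpha=2-(\log\tp)^{-1/4}$, the terms in $\alpha(2-\alpha)$ absorb the errors. Then $\tb_A$ attains the lower bound of Theorem~\ref{thm:range} up to $o(1)$, and (\ref{eq:refit}) attains the optimal average factor $(3-2/s)^2-o(1)$ under both losses. If $\|G-I\|\to0$ and $\alpha\to2$ slowly enough, (\ref{eq:refit}) attains this factor at every $\beta$, without averaging.

With $\alpha=1$ the gain in (a) is at least of order $\tau^4H(\beta)$. This exceeds $\Delta(\beta)$ by an unbounded factor when the coefficients have very different sizes. There is no conflict with Theorem~\ref{thm:exact}, which concerns the least favourable $\beta$.

\section{Examples}\label{sec:ex}

Equicorrelated blocks show how much of the factor nine can be lost.

\begin{theorem}\label{thm:examples}
Fix either loss and $\eta>0$.
\begin{itemize}
\item[\rm(a)] {\rm(Sharpness of the lower bound).} For every $\theta_0\in(0,1)$ there are $m$, $c$ and $c_3$ with the following property. For every multiple $s$ of $m$, some $s\times s$ matrix $G$ with unit diagonal and eigenvalues in $[c^2,c_3^2]$ has
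\[
\theta=\theta_0,\qquad\rho\le m/s,\qquad K(A)\le(1+2\theta_0)^2+\eta .
\]
\item[\rm(b)] {\rm(An unattainable ridge gain).} For every $s\ge2$, some positive definite $s\times s$ matrix $G$ with unit diagonal has $K(A)<\eta$.
\end{itemize}
\end{theorem}

For every $n\ge2s$, each such $G$ occurs in a design satisfying Condition~\ref{c:design} with $M=2s+1$: append $s$ columns orthogonal to the true ones and to each other. In (b), the constants $c$ and $c_3$ depend on $s$ and $\eta$ but not on $n$.

Under Condition~\ref{c:design}, $\rho\to0$ as $s\to\infty$. Part (a) thus shows that $(1+2\theta)^2$ is the best lower bound for large models in terms of $\theta$ alone. Part (b) shows that in small collinear models the ridge gain can be almost entirely due to knowing $\beta$. No estimator can then guarantee even the fraction $\eta$ of it as $n\to\infty$.

\appendix
\section{Proofs of main results}

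We use Lemmas~\ref{lem:select} and~\ref{lem:vt} of Appendix~\ref{app:lemmas}. For a smooth vector field $g$ on $\Omega$ with Jacobian $Dg$, put
\[
R_Ag=-2\tr(A\,Dg)-g^TAg .
\]

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $h(z)=\min_j|z_j|$. We use the bound $K(A)\le9$ from Theorem~\ref{thm:range}, whose proof is independent of this one.

\medskip\noindent\textbf{Part 1: Impossibility.} We localize a nearly optimal test function so that it fits inside $\Theta_S$. The one-dimensional Hardy inequality gives $\int u^2/z_j^2\le4\int(\partial_ju)^2$ for every test function $u$. Summing over $j$,
\begin{equation}\label{eq:hardy1}
\int u^2/h^2\le\cE(u)/\lmin(A)\le C\cE(u).
\end{equation}

Choose $u$ with $\cE(u)\le\{K(A)+1/\log\tp\}\cV(u)$. Let $\ell=(\log\tp)/8$ and $\phi(t)=\cos(\pi t/2)1_{\{|t|\le1\}}$. For integers $i$ and $k$ define
\[
\chi_{ik}(z)=\phi(\ell^{-1}\log\|z\|-i)\,\phi\{\ell^{-1}\log h(z)-k\}.
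\]
On $\Omega$ we have $\sum\chi_{ik}^2=1$. Almost everywhere, $\sum\chi_{ik}\nabla\chi_{ik}=0$ and $\sum\|\nabla\chi_{ik}\|^2\le\pi^2/(\ell h)^2$. Expanding the square, as in the IMS localization formula, and using (\ref{eq:hardy1}) gives
\[
\sum_{i,k}\cE(\chi_{ik}u)=\cE(u)+4\int u^2\sum_{i,k}\nabla\chi_{ik}^TA\nabla\chi_{ik}\le(1+C\ell^{-2})\,\cE(u).
\]
Since $\sum\cV(\chi_{ik}u)=\cV(u)$, some nonzero $v=\chi_{ik}u$ satisfies
\begin{equation}\label{eq:piece}
\cE(v)\le\{K(A)+C/\log\tp\}\,\cV(v).
\end{equation}

Applying (\ref{eq:hardy1}) to $v$ now yields $\int v^2/h^2\le Cs^2\int v^2/\|z\|^2$. Hence $\|z\|\le Cs\,h(z)$ at some point of the support of $v$. On this support each of $\|z\|$ and $h(z)$ varies by a factor of at most $e^{2\ell}$, so
\[
\sup\|z\|\,/\inf h(z)\le Cs\,e^{4\ell}=Cs\,\tp^{\,1/2}\le\tp^{\,2}.
\]
Dilate $v$ so that $\inf h=b$ on its support. This preserves (\ref{eq:piece}), and the support lies in $\Theta_S$ because $b\tp^{\,2}\le\tau\tp^{\,r}$. By Lemma~\ref{lem:vt},
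\[
\int\Gamma(\tb,\beta)\,v^2\,d\beta\le\tau^4\cE(v)\le\{K(A)+C/\log\tp\}\int\Delta(\beta)\,v^2\,d\beta,
\]
which proves (a).

\medskip\noindent\textbf{Part 2: Attainment.} Fix $S$ and consider estimating $\beta\in\Theta_S$ from $Z$. Take the ball of radius $\tau\tp^{\,r}$ as action space, with loss
\[
\{L(\delta,\beta)-\tau^2\tr(WG^{-1})\}/\Delta(\beta).
\]
The parameter space is compact, the action space is compact and convex, and the loss is continuous and convex in $\delta$. For such a Gaussian location problem, the minimax theorem (Wald, 1950) gives a nonrandomized rule $\delta_S$ whose maximum risk is the supremum of the Bayes risks. It is therefore enough to find, for each prior $\nu$, a rule with $\int(\Gamma/\Delta)\,d\nu\ge K(A)-C/\log\tp$.

Let $\pi$ be the probability measure proportional to $\nu/\Delta$, and let $f$ be the marginal density of $Z$ under $\pi$. The posterior mean is $\delta(z)=z+\tau^2G^{-1}\nabla f(z)/f(z)$, and it takes values in the action space. Since $\delta-\beta$ is orthogonal to functions of $Z$, we obtain Brown's identity
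\[
\int\Gamma(\delta,\beta)\,d\pi=E\{(\delta-Z)^TW(\delta-Z)\}=\tau^4\cE(\sqrt f).
\]
Consequently
\begin{equation}\label{eq:bayes}
\int\frac{\Gamma(\delta,\beta)}{\Delta(\beta)}\,d\nu=\frac{\cE(\sqrt f)}{\int V\,d\pi}.
\end{equation}

Let $\chi=\min\{1,(4h/b-1)_+\}$. The function $\chi\sqrt f$ and its gradient are square integrable, and it vanishes where $h\le b/4$. Cutting it off at large radii shows that $\cE(\chi\sqrt f)\ge K(A)\cV(\chi\sqrt f)$. We compare each side with the corresponding term of (\ref{eq:bayes}).

By Lemma~\ref{lem:select}, $P_\beta\{h(Z)\le b/2\}\le C\tp^{\,-8r-2}$ on $\Theta_S$. Also $V\ge C^{-1}\tau^{-2}\tp^{\,-2r}$ there, and $b\ge\tau$. The triangle inequality gives
\[
\cE(\chi\sqrt f)^{1/2}\le\cE(\sqrt f)^{1/2}+Cb^{-1}\tp^{\,-4r-1}\le\cE(\sqrt f)^{1/2}+C\tp^{\,-1}\Big(\int V\,d\pi\Big)^{1/2}.
\]
Next, $E_\beta Z^TAZ=\beta^TA\beta+\tau^2\tr(AG^{-1})\le\beta^TA\beta\,(1+C\tau^2/b^2)$. By the Cauchy--Schwarz inequality,
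\[
E_\beta\{\chi(Z)^2V(Z)\}\ge\frac{(\tr A)^2\{E_\beta\chi(Z)\}^2}{E_\beta Z^TAZ}\ge V(\beta)(1-C/\log\tp).
\]
Thus $\cV(\chi\sqrt f)\ge(1-C/\log\tp)\int V\,d\pi$, and (\ref{eq:bayes}) is at least $K(A)-C/\log\tp$.

Finally, set $\tb=\delta_{\hS}(\hb)$, with $\tb=0$ if $\hS$ is empty. This equals $\delta_S(Z)$ when $\hS=S$. By Lemma~\ref{lem:select} the two risks differ by at most $C\Delta(\beta)/\tp$, which proves (b).

\subsection{Proof of Theorem~\ref{thm:range}}

\noindent\textbf{Part 1: Lower bound.} For a test function $u$ and a smooth field $g$, integration by parts gives
\[
0\le\int(2\nabla u-ug)^TA(2\nabla u-ug)=\cE(u)-\int u^2R_Ag .
\]
Take $g=g_A$, and abbreviate $q=z^TAz$, $a=a_A$ and $\lmin=\lmin(A)$. Since $z^T\iota(z)=s$,
\[
R_Ag_A=2\alpha\lmin\|\iota\|^2-\alpha^2\lmin^2\,\iota^TA^{-1}\iota+\frac{2a}{q}\Big(\tr A+\alpha s\lmin-\frac{2z^TA^2z}{q}\Big)-\frac{a^2}{q}.
\]
We have $\lmin\,\iota^TA^{-1}\iota\le\|\iota\|^2$ and $z^TA^2z\le\lmax(A)q$. By the definition of $a$,
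\begin{equation}\label{eq:R}
R_Ag_A(z)\ge\alpha(2-\alpha)\lmin H(z)+(1+\alpha\theta-2\rho)_+^2\,V(z),
\end{equation}
with equality when $A=I$. Taking $\alpha=2$ proves the lower bound.

\medskip\noindent\textbf{Part 2: Upper bound.} Write $z=t\omega$ with $t>0$ and $\|\omega\|=1$. Let $Y(\omega)$ be proportional to $\prod_j\omega_j$, with $\int Y^2=1$ over the sphere. The polynomial $\prod_jz_j$ is harmonic of degree $s$, so the squared spherical gradient of $Y$ integrates to $s(2s-2)$. Let $\psi\ge0$ be smooth and compactly supported with $\int\psi^2=1$, and put
\[
u_0(z)=|Y(\omega)|\,t^{-(s-2)/2}\,\psi(\log t).
\]
In polar coordinates,
\[
4\int\|\nabla u_0\|^2=(s-2)^2+4s(2s-2)+4\int\psi'^2=(3s-2)^2+4\int\psi'^2 .
\]
This includes $s=1$, where the sphere consists of two points.

Because $u_0$ is invariant under signed permutations, $\int\nabla u_0\nabla u_0^T$ is a multiple of the identity. Hence
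\[
\cE(u_0)=\frac{\tr A}{s}\Big\{(3s-2)^2+4\int\psi'^2\Big\},\qquad
\cV(u_0)=(\tr A)^2\int\frac{Y^2}{\omega^TA\omega}.
\]
The functions $(u_0-\epsilon)_+$ have compact support in $\Omega$, and their quotients tend to that of $u_0$ as $\epsilon\downarrow0$. Spreading out $\psi$ makes $\int\psi'^2$ arbitrarily small. Therefore
\[
K(A)\le(3s-2)^2\Big(s\tr A\int\frac{Y^2}{\omega^TA\omega}\Big)^{-1}.
\]
By symmetry, $\int Y^2\,\omega^TA\omega=\tr A/s$. Jensen's inequality shows that the expression in parentheses is at least $s^2$, and strictly larger unless $A$ is a multiple of the identity. If $A$ is such a multiple, then $\theta=1$ and $\rho=1/s$, and the two bounds coincide.

\subsection{Proof of Proposition~\ref{prop:nine}}

For a Lipschitz function $v$ on $\R$ with $\int v^2=1$, write $J(v)=4\int v'^2$ and $m_2(v)=\int x^2v^2$. If $v$ is proportional to $|x|e^{-x^2/4}$, then $J(v)=m_2(v)=3$. Let
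\begin{equation}\label{eq:veps}
v_\epsilon(x)\ \propto\ (|x|e^{-x^2/4}-\epsilon)_+,\qquad\int v_\epsilon^2=1 .
\end{equation}
This function is even and has compact support in $\R\setminus\{0\}$. By monotone convergence, $J(v_\epsilon)$ and $m_2(v_\epsilon)$ tend to $3$ as $\epsilon\downarrow0$. Fix $\epsilon$ so that their product is at most $9+\eta$. Let $\Lambda$ be the ratio of the largest to the smallest value of $|x|$ on the support.

For $u(z)=\prod_jv_\epsilon(z_j)$ we have $\cE(u)=J(v_\epsilon)\tr A$. Jensen's inequality gives $\cV(u)\ge\tr A/m_2(v_\epsilon)$, so $\cE(u)\le(9+\eta)\cV(u)$. Dilate $u$ so that $b\le|z_j|\le\Lambda b$ on its support, and apply Lemma~\ref{lem:vt}.

\subsection{Proof of Theorem~\ref{thm:explicit}}

\noindent\textbf{Part 1: A risk expansion.} We claim that for $Q=A$ and $Q=I$,
\begin{equation}\label{eq:expand}
\Gamma(\tb_Q,\beta)=\tau^4R_Ag_Q(\beta)+O\big\{\tau^4H(\beta)/\sqrt{\log\tp}\big\}.
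\end{equation}
Write $H=H(\beta)$ and $g(z)=g_Q(z)=B\iota(z)-az/(z^TQz)$. Here $\|B\|\le2$, $0\le a\le Cs$, and the eigenvalues of $Q$ lie in $[C^{-1},C]$. We repeatedly use
\begin{equation}\label{eq:basic}
s^2/\|\beta\|^2\le H\le s/b^2,\qquad s/\|\beta\|^2\le1/b^2 .
\end{equation}

Let $\Pi$ be the projection onto the box $\{z:\max_j|z_j-\beta_j|\le b/2\}$. On this box $|z_j|\ge|\beta_j|/2$ for all $j$. Hence $\|g\|^2$ and the trace norm of $Dg$ are both at most $CH$ there.

The vector $\beta'=Z+\tau^2G^{-1}g(\Pi Z)$ equals $\tb_Q$ on the event $F$ of Lemma~\ref{lem:select}. Since the nonzero entries of $\hb$ are at least $\lambda$ in magnitude, both $\|\tb_Q-\hb\|$ and $\|\beta'-Z\|$ are at most $C\tau^2\sqrt{\tp}/\lambda\le C\tau\tp$. By that lemma, the risks of $\tb_Q$ and $\beta'$ differ by at most $C\Delta(\beta)/\tp\le C\tau^4H/\tp$.

The map $g\circ\Pi$ is bounded and Lipschitz, so Gaussian integration by parts (Stein, 1981) gives
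\[
\Gamma(\beta',\beta)=\tau^4E\{R_A(g\circ\Pi)(Z)\}.
\]
Outside the box the integrand is $O(sH)$, and this event has probability at most $C\tp^{\,-8r-2}$. Inside the box the integrand is $R_Ag(Z)$. For $z$ in the box, put $e=z-\beta$ and $q=z^TQz$. Then
\[
\tr\{A\,Dg(z)\}=-\sum_j(AB)_{jj}z_j^{-2}-a\,(\tr A/q-2z^TQAz/q^2),
\]
and the mean value theorem gives
\begin{align*}
|\tr\{A\,Dg(z)\}-\tr\{A\,Dg(\beta)\}|&\le C\sum_j|e_j|/|\beta_j|^3+Cs^2\|e\|/\|\beta\|^3,\\
\|g(z)-g(\beta)\|^2&\le C\sum_je_j^2/\beta_j^4+Cs^2\|e\|^2/\|\beta\|^4 .
\end{align*}
At $z=Z$ we have $Ee_j^2\le\tau^2/c^2$. By (\ref{eq:basic}), the two right sides have expectations at most $CH\tau/b$ and $CH\tau^2/b^2$. Together with $\|g\|^2\le CH$, this bounds the expectation of $|R_Ag(Z)-R_Ag(\beta)|$ over the box by $CH\tau/b$. Since $\tau/b\le1/\sqrt{\log\tp}$, (\ref{eq:expand}) follows.

\medskip\noindent\textbf{Part 2: Gains of the refits.} Part (a) follows from (\ref{eq:expand}) and (\ref{eq:R}).

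For a signed permutation matrix $P$ we have $g_I(Pz)=Pg_I(z)$, so $R_Ag_I(P\beta)=R_{P^TAP}\,g_I(\beta)$. The expression $R_Ag$ is linear in $A$, and the average of $P^TAP$ is $(\tr A/s)I$. By the case of equality in (\ref{eq:R}), the average of $R_Ag_I(P\beta)$ is
\[
\frac{\tr A}{s}R_Ig_I(\beta)=\frac{\tr A}{s}\Big[\alpha(2-\alpha)H+\frac{\{(1+\alpha)s-2\}^2}{\|\beta\|^2}\Big].
\]
Without averaging, $R_Ag_I(\beta)$ differs from this by at most $CH\|A-(\tr A/s)I\|\le CH\|G-I\|$. Combining with (\ref{eq:expand}) proves (b).

\medskip\noindent\textbf{Part 3: Optimality on average.} Repeat the localization in the proof of Theorem~\ref{thm:exact} with $I$ in place of $A$, starting from a nearly optimal function $(u_0-\epsilon)_+$ from the proof of Theorem~\ref{thm:range}. That function and all the $\chi_{ik}$ are invariant under signed permutations. We obtain an invariant $v$, supported in $\Theta_S$, with
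\[
4\int\|\nabla v\|^2\le\{(3-2/s)^2+C/\log\tp\}\int s^2v^2/\|z\|^2 .
\]
By invariance and Lemma~\ref{lem:vt},
\[
\int\overline\Gamma\,v^2=\int\Gamma\,v^2\le\tau^4\,\frac{\tr A}{s}\,4\int\|\nabla v\|^2\le\{(3-2/s)^2+C/\log\tp\}\int\overline\Delta\,v^2,
\]
which proves (c).

\subsection{Proof of Theorem~\ref{thm:examples}}

Let $B=\theta_0I_m+(1-\theta_0)\mathbf 1\mathbf 1^T$ and $e=m^{-1/2}\mathbf 1$. The matrix $B$ has trace $m$, eigenvalue $\theta_0$ on $e^\perp$, and eigenvalue $\theta_0+(1-\theta_0)m\le m$ in the direction $e$. Let $A_0$ be block diagonal with $s/m$ copies of $B$. By symmetry, $A_0^{-1/2}$ and $A_0^{-1}$ have constant diagonals. Rescale the former for the estimation loss, or the latter for the prediction loss, to obtain $G$ with unit diagonal. The extreme eigenvalues of $G$ depend only on $\theta_0$ and $m$, and $A$ is a multiple of $A_0$. Thus $\theta=\theta_0$, $\rho\le m/s$ and $K(A)=K(A_0)$.

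\medskip\noindent\textbf{Part 1: Many blocks.} We construct a prior on one block that resembles the product moment prior on $e^\perp$ and is nearly Gaussian along $e$. Fix $\zeta\in(0,1/2)$. Choose $v$ of the form (\ref{eq:veps}) with $J(v),m_2(v)\le3+\zeta$; it vanishes on some interval $(-x_0,x_0)$. Truncating $e^{-t^2/4}$ in the same way, choose $w_2$ supported in some $[-t_0,t_0]$ with $\int w_2^2=1$ and $J(w_2),m_2(w_2)\le1+\zeta$. Put $t_1=2/\sqrt\zeta$. None of these choices depends on $m$.

Let $U(z)=\prod_{j=1}^mv(z_j)$. For $x\in e^\perp$ define
\[
w_1(x)=\Big\{N^{-1}\int_{-t_1}^{t_1}U(x+te)^2\,dt\Big\}^{1/2},\qquad N=\int_{|e^Tz|\le t_1}U(z)^2\,dz .
\]
Under the density $U^2$, the variable $e^Tz$ has mean zero and variance at most $4$. So $N\ge1-\zeta$ by Chebyshev's inequality. The function $w_1$ is Lipschitz and compactly supported, with $\int w_1^2=1$. By the Cauchy--Schwarz inequality,
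\[
\|\nabla w_1(x)\|^2\le N^{-1}\int\|\nabla U(x+te)\|^2\,dt
\]
almost everywhere. Hence $4\int\|\nabla w_1\|^2$ and $\int\|x\|^2w_1^2$ are both at most $m(3+\zeta)/(1-\zeta)$.

Set $w(x+te)=w_1(x)w_2(t)$. Every point $z$ of its support differs from a point of the support of $U$ by a multiple of $e$ of length at most $t_0+t_1$. Thus $|z_j|\ge x_0-(t_0+t_1)/\sqrt m$ for all $j$, which is positive for large $m$. By the spectral decomposition of $B$, both $4\int\nabla w^TB\nabla w$ and $\int z^TBz\,w^2$ are at most $m\kappa$, where
\[
\kappa=\theta_0\,\frac{3+\zeta}{1-\zeta}+\Big(1-\theta_0+\frac{\theta_0}{m}\Big)(1+\zeta).
\]
Let $u$ be the product of $s/m$ copies of $w$. For the matrix $A_0$ we have $\cE(u)\le s\kappa$, and Jensen's inequality gives $\cV(u)\ge s^2/(s\kappa)$. So $K(A_0)\le\kappa^2$. Taking $\zeta$ small and then $m$ large makes $\kappa$ arbitrarily close to $1+2\theta_0$, which proves (a).

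\medskip\noindent\textbf{Part 2: One block.} Take $m=s\ge2$ and let $\theta_0\downarrow0$. Fix a test function $u$ that is positive at some point of $\Omega$ with $\sum_jz_j=0$. For the matrix $A_0$, the energy $\cE(u)$ stays bounded. By Fatou's lemma,
\[
\liminf_{\theta_0\downarrow0}\cV(u)\ge s^2\int\frac{u^2}{(\sum_jz_j)^2}=\infty .
\]
Hence $K(A_0)\to0$, which proves (b).

\section{Proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ridge}}

The ridge refit has norm at most $\|\hb\|$. By Lemma~\ref{lem:select}, we may replace it by the ridge estimator on $S$ at a cost of $C\Delta(\beta)/\tp$, uniformly in $\lambda_1$. In a common eigenbasis, let $d_i$ and $a_i$ be the eigenvalues of $G$ and $A$, and let $\gamma_i$ be the coordinates of $\beta$. With $\mu=\lambda_1/n$, the gain of that estimator is
\begin{equation}\label{eq:ridge}
\sum_{i=1}^sa_i\,\frac{\tau^2\mu(2+\mu/d_i)-\mu^2\gamma_i^2}{(1+\mu/d_i)^2}.
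\end{equation}
Let $q=\beta^TA\beta$ and $\mu_0=\tau^2\tr A/q$, so that $\mu_0\le C\tau^2/b^2\le C/\log\tp$.

Put $\nu=\mu/(1+\mu/c^2)$. Then $\nu\le\mu/(1+\mu/d_i)\le C\nu$, so (\ref{eq:ridge}) is at most $C\tau^2\nu\tr A-q\nu^2$. A positive gain therefore requires $\nu\le C\mu_0$, and hence $\mu\le C\mu_0$. In this range (\ref{eq:ridge}) equals $2\tau^2\mu\tr A-\mu^2q+O\{\mu_0\Delta(\beta)\}$. The quadratic has maximum $\Delta(\beta)$, attained at $\mu=\mu_0$.

\subsection{Lemma~\ref{lem:select} and its proof}

Selection consistency at this signal level is known (Shen, Pan and Zhu, 2012; Zhang and Zhang, 2012). We include a proof with the error probability that we need.

\begin{lemma}\label{lem:select}
Assume Conditions~\ref{c:design}--\ref{c:signal} and let $\beta\in\Theta_S$. Every nonzero entry of $\hb$ has magnitude at least $\lambda$. The event
\[
F=\Big\{\hS=S,\ \hb=Z,\ \max_j|Z_j-\beta_j|<b/2\Big\}
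\]
satisfies $P(F^c)\le C\tp^{\,-8r-2}$. The norms of $\hb$ and $Z$ are at most $C(\tau\tp^{\,r}+\|\varepsilon\|/\sqrt n)$. If two random vectors obey such a bound, have fewer than $M/2$ nonzero entries each, and agree on $F$, then their risks differ by at most $C\Delta(\beta)/\tp$.
\end{lemma}

\noindent\textit{Proof.} The vector $\hb$ is the least-squares fit on $\hS$. Setting $\hb_j$ to zero increases the first term of (\ref{eq:L0}) by $\hb_j^2$, so $|\hb_j|\ge\lambda$ for $j\in\hS$.

Let $P_T$ be the projection onto the columns in $T$, and let $\mathrm{RSS}(T)=\|(I-P_T)y\|^2$. For $T\ne S$ with $|T|<M/2$, put $U=S\cup T$, $k=|T\setminus S|$, $m=|S\setminus T|$ and $d=k+m$. Then
\[
\mathrm{RSS}(T)-\mathrm{RSS}(S)=\|(P_U-P_T)y\|^2-\|(P_U-P_S)\varepsilon\|^2 .
\]
Since $|U|<M$, we have $\|(P_U-P_T)X\beta\|^2\ge nc^2b^2m\ge4n\lambda^2m$.

Let $t=36r\log\tp$. Both projections above have rank at most $d$, and $P(\chi_d^2>dt)\le2^{d/2}e^{-dt/4}$. There are at most $p^d$ sets $T$ for each $d$. So, outside an event of probability at most
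\[
2\sum_{d\ge1}(\sqrt2\,\tp^{\,1-9r})^d\le C\tp^{\,-8r-2},
\]
both projections of $\varepsilon$ have squared norm at most $\sigma^2dt$ for every $T$. Using $\|v+w\|^2\ge\|v\|^2/2-\|w\|^2$, we then have
\[
n^{-1}\{\mathrm{RSS}(T)-\mathrm{RSS}(S)\}+\lambda^2(k-m)\ge(\lambda^2-2\tau^2t)\,d>0 .
\]
Thus $\hS=S$ and $\hb=Z$. Each $Z_j$ has variance at most $\tau^2/c^2$, so $P(|Z_j-\beta_j|\ge b/2)\le2\tp^{\,-40r}$. This proves the bound on $P(F^c)$.

Comparing the objective (\ref{eq:L0}) at $\hb$ and at $\beta$ gives $c\|\hb-\beta\|\le2\|\varepsilon\|/\sqrt n+\lambda\sqrt s$. Also $c\|Z-\beta\|\le\|\varepsilon\|/\sqrt n$. These imply the norm bounds.

For a vector as in the last assertion, either loss satisfies $(EL^2)^{1/2}\le C\tau^2\tp^{\,2r}$. By the Cauchy--Schwarz inequality, $F^c$ contributes at most $C\tau^2\tp^{\,-2r-1}$ to its risk. The assertion follows because $\Delta(\beta)\ge C^{-1}\tau^2\tp^{\,-2r}$.

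\subsection{Lemma~\ref{lem:vt} and its proof}

The following is a form of the van Trees inequality (Gill and Levit, 1995).

\begin{lemma}\label{lem:vt}
Suppose that $G$ is invertible. For either loss, every estimator $\tb$, and every compactly supported Lipschitz function $u$ on $\R^s$,
\[
\int\Gamma(\tb,\beta)\,u(\beta)^2\,d\beta\le\tau^4\cE(u).
\]
\end{lemma}

\noindent\textit{Proof.} We may assume that $\tb$ is supported on $S$. For the estimation loss, discard its other entries, and for the prediction loss, project $X\tb$ onto the span of $X_S$. We may also assume that it is bounded, by projecting it in the norm $\|x\|_W=(x^TWx)^{1/2}$ onto a compact convex set containing the support of $u$. Neither step increases the loss.

Normalize $\int u^2=1$, draw $\beta$ from the density $u^2$, and let
\[
\xi=\sigma^{-2}X_S^T(y-X_S\beta)+2\nabla u(\beta)/u(\beta).
\]
Integration by parts in $\beta$ gives $E\{(\tb-\beta)\xi^T\}=I$. Also $E\xi\xi^T=G/\tau^2+4\int\nabla u\nabla u^T$. Therefore
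\[
0\le E\|\tb-\beta-\tau^2G^{-1}\xi\|_W^2=EL(\tb,\beta)-\tau^2\tr(WG^{-1})+\tau^4\cE(u),
\]
which is the claim.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P. J. (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.}, 9, 1301--1309.
\item Brown, L. D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42, 855--903.
\item Devyver, B., Pinchover, Y. and Psaradakis, G. (2017) Optimal Hardy inequalities in cones. \emph{Proc. Roy. Soc. Edinburgh} A, 147.
\item Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Am. Statist. Ass.}, 96, 1348--1360.
\item Gao, X., Ahmed, S. E. and Feng, Y. (2017) Post selection shrinkage estimation for high-dimensional data analysis. \emph{Appl. Stoch. Models Bus. Ind.}, 33. arXiv:1603.07277.
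\item Ghosh, S., Guo, Y., Weng, H. and Maleki, A. (2025) Signal-to-noise ratio aware minimax analysis of sparse linear regression. arXiv:2501.13323.
\item Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
\item James, W. and Stein, C. (1961) Estimation with quadratic loss. \emph{Proc. 4th Berkeley Symp.}, 1, 361--379.
\item Johnson, V. E. and Rossell, D. (2012) Bayesian model selection in high-dimensional settings. \emph{J. Am. Statist. Ass.}, 107, 649--660.
\item Levit, B. Y. (1980) On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.}, 25.
\item Mazumder, R., Radchenko, P. and Dedieu, A. (2023) Subset selection with shrinkage: sparse linear modeling when the SNR is low. \emph{Oper. Res.}, 71, 129--147.
\item Ndaoud, M. (2019) Interplay of minimax estimation and minimax support recovery under sparsity. \emph{Proc. 30th Int. Conf. Algorithmic Learning Theory}.
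\item Rossell, D. and Telesca, D. (2017) Nonlocal priors for high-dimensional estimation. \emph{J. Am. Statist. Ass.}, 112. arXiv:1402.5107.
\item Sengupta, D. and Sen, P. K. (1991) Shrinkage estimation in a restricted parameter space. \emph{Sankhy\=a} A, 53.
\item Shen, X., Pan, W. and Zhu, Y. (2012) Likelihood-based selection and sharp parameter estimation. \emph{J. Am. Statist. Ass.}, 107, 223--232.
\item Soubies, E., Blanc-F\'eraud, L. and Aubert, G. (2015) A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. \emph{SIAM J. Imaging Sci.}, 8.
\item Stein, C. (1956) Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. 3rd Berkeley Symp.}, 1, 197--206.
\item Stein, C. (1981) Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1135--1151.
\item Su, D. and Yang, Q.-H. (2012) On the best constants of Hardy inequality in $\R^{n-k}\times(\R_+)^k$ and related improvements. \emph{J. Math. Anal. Appl.}, 389.
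\item Tsukuma, H. and Kubokawa, T. (2008) Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. \emph{J. Multivariate Anal.}, 99.
\item Wald, A. (1950) \emph{Statistical Decision Functions}. New York: Wiley.
\item Zhang, C.-H. and Zhang, T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27, 576--593.
\item Zheng, Z., Fan, Y. and Lv, J. (2014) High dimensional thresholded regression and shrinkage effect. \emph{J. R. Statist. Soc.} B, 76, 627--649. arXiv:1605.03306.
\end{list}}

\end{document}
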